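# Gradient Bounds for Parameterized Quantum Circuits from a Single Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a variational quantum algorithm can be trained from a random starting point depends on the variance of its loss and gradient. Letcher, Woerner and Zoufal determined these variances for a broad family of circuits, with no design assumption. They showed that the variances split over the Pauli terms of the observable, reduce to an average over Clifford circuits, and obey tight light-cone bounds. The available arguments use repeated inductions over the gates or an expansion into Pauli paths. We give a short, self-contained proof of the whole theorem that uses neither. Each gate defines a reflection of parameter space under which every Pauli term of the loss is even or odd, and this symmetry yields the exact identities. The bounds, for product and entangled inputs alike, are then read off one single-qubit table. For entangled inputs, the table also lowers the base of the upper bound from $3/4$ to the optimal $1/2$.

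## 1 Introduction

A loss function has a *barren plateau* when the variance of its gradient is exponentially small in the number of qubits [1]. The early analyses of this phenomenon assume that the circuit, or each of its blocks, is a 2-design [1–3]. Letcher, Woerner and Zoufal [4, Theorem 1] removed that assumption for circuits made of Clifford gates and Pauli rotations. They require only that the circuit open with two layers of single-qubit rotations about orthogonal axes. Their proof contains three inductions over the circuit, several case analyses, and separate calculations for product and general input states.

We shorten the proof in two ways. First, we derive the exact identities from a symmetry. Adding $\pi$ to one angle and negating certain later angles multiplies the output of the circuit by a fixed Pauli string. Any two Pauli terms of the loss have opposite parity under one such change of variables, so they are uncorrelated, and so are their derivatives. The same maps identify the largest gradient component and reduce the variance to an average over the angles $0$ and $\pi/2$.

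Second, we obtain the bounds by estimating probabilities rather than variances. The two initial layers turn a Pauli string of weight $w$ into a random Pauli string, and each possible outcome has probability between $4^{-w}$ and $2^{-w}$. This statement does not involve the input state, so it covers all states at once.

Section 2 fixes notation and reviews earlier work. Section 3 states the theorem and compares the proofs, and Section 4 concludes. The complete proof is in Appendix A.

## 2 Background

### 2.1 Variational Quantum Algorithms

Let $\sigma_0,\sigma_1,\sigma_2,\sigma_3$ denote $I,X,Y,Z$. For $\alpha\in\{0,1,2,3\}^n$, the Pauli string $P_\alpha=\bigotimes_i\sigma_{\alpha_i}$ has *weight* $|\alpha|$, the number of nonzero entries of $\alpha$. Given an $n$-qubit state $\rho$, a circuit $U(\theta)$ and an observable $H=\sum_\alpha c_\alpha P_\alpha$ with real coefficients, set

$$
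\mathcal L_\alpha(\theta)=\operatorname{Tr}\!\big(\rho\,U(\theta)^\dagger P_\alpha U(\theta)\big),\qquad \mathcal L=\sum_\alpha c_\alpha\mathcal L_\alpha .
$$

We write $\partial_k=\partial/\partial\theta_k$, and $\operatorname{Var}[\nabla\mathcal L]$ for the vector with entries $\operatorname{Var}[\partial_k\mathcal L]$.

### 2.2 Pauli Rotations

Let $G$ and $Q$ be Pauli strings, possibly with a minus sign, and let $R_G(t)=\cos(t/2)\,I-i\sin(t/2)\,G$. Directly from this formula,

$$
R_G(t+\pi)=-iG\,R_G(t),\qquad R_G(\pm t)\,Q=Q\,R_G(t), \tag{1}
$$

where the sign is $+$ if $G$ and $Q$ commute and $-$ if they anticommute. Hence

$$
R_G(t)^\dagger Q\,R_G(t)=\begin{cases}Q&\text{if }GQ=QG,\\ \cos t\;Q+\sin t\;iGQ&\text{if }GQ=-QG.\end{cases} \tag{2}
$$

In particular, $R_G(\pi/2)$ is a Clifford gate, meaning that conjugation by it permutes the Pauli strings up to sign. On one qubit, it fixes its own axis and exchanges the other two, up to sign.

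### 2.3 Related Work

Uvarov and Biamonte [3] proved that Pauli terms contribute independently to the gradient variance for circuits built from local 2-designs. The theorem below is due to [4]. We also take two devices from its proof: choosing the last anticommuting gate in Part (B), and treating the two initial layers separately in Parts (D) and (E).

The main alternative route to the exact identities uses Pauli paths. Nemkov, Kiktenko and Fedorov [5] move all Clifford gates to the end of the circuit, as we do, and iterate (2) to expand a Pauli term into orthogonal trigonometric monomials. Shao, Wei, Cheng and Liu [6] give a condition on the generators under which all cross terms between paths vanish. Chen, Shao, Liu and Wei [7, Appendix C] use path orthogonality to obtain formulas for the loss and gradient variances.

That uniform angles can be replaced by multiples of $\pi/2$ in second moments was shown by Heyraud et al. [8]. Part (C) begins with this fact, in the elementary form of [9, Lemma 1].

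Our symmetry comes from the $\sigma$-pulse method of Fontana et al. [10]. They create a Pauli operator by shifting an angle and propagate it through the circuit, in order to find different parameters with the same loss. We let the operator reach the observable, where it produces a sign. Cancelling cross terms by such a sign is standard when the layers of a random circuit are assumed to be Pauli-invariant [11, 12]. Here the later layers need not be invariant, but the circuit as a whole is. We have not seen these two ideas combined to prove the theorem.

These references are given for credit only. The proof invokes none of them.

## 3 Results

### 3.1 Main Theorem

The following three definitions are those of [4], in our notation.

**Definition 1 (Circuit class).** The class $\mathcal U$ consists of the circuits $U(\theta)=A(\theta)B(\theta)C(\theta)$ with

$$
C(\theta)=\bigotimes_{i=1}^n R_{\sigma_{\nu_i}}(\theta_i),\qquad B(\theta)=\bigotimes_{i=1}^n R_{\sigma_{\mu_i}}(\theta_{n+i}),
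$$

where $(\nu_i,\mu_i,\eta_i)$ is an ordering of $\{1,2,3\}$ for each $i$. The factor $A(\theta)$ is any sequence of fixed Clifford gates and rotations about Pauli strings of any weight. Its rotations have angles $\theta_{2n+1},\dots,\theta_m$, one per gate, numbered in order of application.

Without a subscript, $\mathbb E$ and $\operatorname{Var}$ refer to independent angles, uniform on $[-\pi,\pi]$. We write $\mathbb E_{\mathcal D}$ for the average over $\theta\in\{0,\pi/2\}^m$.

**Definition 2 (Light-cones).** We write $\Delta_\alpha^\theta$ for the number of qubits in the support of $U(\theta)^\dagger P_\alpha U(\theta)$.

**Definition 3 (Orthogonality).** For $\gamma\in\{0,1,2,3\}^n$, let $\Lambda(\gamma)=\Lambda_1\times\dots\times\Lambda_n$, where

$$
\Lambda_i=\begin{cases}\{0\}&\text{if }\gamma_i=0,\\ \{\mu_i,\eta_i\}&\text{if }\gamma_i=\mu_i,\\ \{\nu_i,\mu_i,\eta_i\}&\text{otherwise.}\end{cases}
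$$

For $\theta\in\{0,\pi/2\}^m$, the circuit $A(\theta)$ is Clifford, so $A(\theta)^\dagger P_\alpha A(\theta)=\pm P_\gamma$ for some $\gamma$. With this $\gamma$, put

$$
\Omega_\alpha^\theta=\sum_{\lambda\in\Lambda(\gamma)}\operatorname{Tr}(P_\lambda\rho)^2 .
$$

For a product state $\rho=\bigotimes_i\rho_i$, also put

$$
\Omega(\rho)=\prod_i\Big(\operatorname{Tr}(\sigma_{\mu_i}\rho_i)^2+\operatorname{Tr}(\sigma_{\eta_i}\rho_i)^2\Big).
$$

**Theorem 1.** *Let $U\in\mathcal U$, let $H=\sum_\alpha c_\alpha P_\alpha$ be an observable, and let $\rho$ be any mixed state. Then*

$$
\operatorname{Var}[\mathcal L]=\sum_\alpha c_\alpha^2\operatorname{Var}[\mathcal L_\alpha],\qquad \operatorname{Var}[\nabla\mathcal L]=\sum_\alpha c_\alpha^2\operatorname{Var}[\nabla\mathcal L_\alpha]. \tag{3}
$$

*For every $\alpha\neq0$,*

$$
\big\|\operatorname{Var}[\nabla\mathcal L_\alpha]\big\|_\infty=\operatorname{Var}[\mathcal L_\alpha]=\mathbb E_{\mathcal D}\big[\mathcal L_\alpha^2\big] \tag{4}
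$$

*and*

$$
\mathbb E_{\mathcal D}\Big[\Omega_\alpha^\theta\,(1/4)^{\Delta_\alpha^\theta}\Big]\le\operatorname{Var}[\mathcal L_\alpha]\le\mathbb E_{\mathcal D}\Big[\Omega_\alpha^\theta\,(1/2)^{\Delta_\alpha^\theta}\Big]. \tag{5}
$$

*If $\rho$ is a product state, then also*

$$
\Omega(\rho)\,\mathbb E_{\mathcal D}\Big[(1/4)^{\Delta_\alpha^\theta}\Big]\le\operatorname{Var}[\mathcal L_\alpha]\le\mathbb E_{\mathcal D}\Big[(1/2)^{\Delta_\alpha^\theta}\Big]. \tag{6}
$$

*Each of these four bounds is attained for some circuit, state and observable. By (4), the upper bounds hold for every $\operatorname{Var}[\partial_k\mathcal L_\alpha]$, and the lower bounds hold for at least one $k$.*

Equations (3), (4) and (6), with the tightness claim, are Theorem 1 of [4]. Equation (5) is its extension to all states [4, Appendix A, Part (G)], except that the upper bound there has $3/4$ in place of $1/2$.

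The symmetry is already visible on one qubit. Applying $R_Y(t)$ and then $R_Z(u)$ to $|0\rangle$ gives

$$
(\mathcal L_X,\mathcal L_Y,\mathcal L_Z)=(\sin t\cos u,\ \sin t\sin u,\ \cos t). \tag{7}
$$

The substitution $(t,u)\mapsto(t+\pi,-u)$ multiplies these three functions by the signs $(-,+,-)$. The substitution $(t,u)\mapsto(t,u+\pi)$ multiplies them by $(-,-,+)$. The product of any two of them is therefore odd under a measure-preserving map, and has mean zero. Lemma 1 in the appendix supplies such substitutions for every circuit in $\mathcal U$.

**Extensions.** The proof of (3) uses nothing about the distribution except its symmetry. It therefore also covers centred Gaussian or narrow uniform initializations of $A(\theta)$.

**Corollary 1.** *Equation (3) remains true if the angles are independent, the first $2n$ are uniform on $[-\pi,\pi]$, and the others have arbitrary distributions symmetric about $0$.*

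### 3.2 Comparison with Existing Proofs

| Claim | Proof in [4] | Proof here |
|---|---|---|
| Splitting (3) | Two inductions, each with a case analysis | One change of variables |
| Largest gradient variance | Parameter-shift rule and a rerun of an induction | A one-variable identity and the same change of variables |
| Average over $\{0,\pi/2\}^m$ | A third induction | A four-point average and the same changes of variables |
| Bounds (5) and (6) | Two separate calculations, one with nested index sets and a binomial sum | One table |

A proof by Pauli paths, assembled from [5–7], has to construct the path expansion and show that distinct paths are orthogonal, including paths from different terms of $H$. It then differentiates the expansion and converts the path sums back into averages over Clifford circuits. The bounds remain to be proved afterwards. The proof below has no expansion, and it obtains (3) without evaluating any integral.

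## 4 Conclusion and Outlook

The theorem of [4] rests on two facts about the initial layers. Their generators distinguish all Pauli strings by commutation, which gives the exact identities. They also spread each Pauli matrix almost evenly over two or three axes, which gives the constants $1/4$ and $1/2$. Our reflections move angles individually, so they need not survive when several gates share a parameter. It would be useful to know which ansätze with shared parameters keep enough of them for (3) to hold.

## Appendix A: Proof of Theorem 1

Move each fixed Clifford gate $F$ to the end of the circuit, using $R_G(t)F=F\,R_{F^\dagger GF}(t)$. This gives

$$
U(\theta)=W\,V(\theta),\qquad V(\theta)=R_{G_m}(\theta_m)\cdots R_{G_1}(\theta_1),
$$

with $W$ a fixed Clifford gate and each $G_k$ a signed Pauli string. The first $2n$ generators are unchanged, since no fixed gate precedes them. Thus $\mathcal L_\alpha=\operatorname{Tr}(\rho\,V^\dagger Q_\alpha V)$, where the $Q_\alpha=W^\dagger P_\alpha W$ are signed Pauli strings, no two of them proportional, and $Q_0=I$.

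Define the *reflection* $T_k$ to be the map that adds $\pi$ to $\theta_k$ and negates each $\theta_j$ for which $j>k$ and $G_j$ anticommutes with $G_k$. The losses are $2\pi$-periodic in each angle, and $T_k$ preserves the uniform distribution of the angles modulo $2\pi$.

**Lemma 1.** *We have $\mathcal L_\alpha\circ T_k=\mathcal L_\alpha$ if $G_k$ commutes with $Q_\alpha$, and $\mathcal L_\alpha\circ T_k=-\mathcal L_\alpha$ otherwise. If $\alpha\ne\beta$, then $\mathcal L_\alpha$ and $\mathcal L_\beta$ have opposite parity under some $T_k$ with $k\le 2n$.*

*Proof.* By the first identity in (1), adding $\pi$ to $\theta_k$ inserts a factor $-iG_k$ just after gate $k$. By the second, moving this factor to the far left undoes exactly the negations made by $T_k$. Hence

$$
V(T_k\theta)=-iG_k\,V(\theta).
$$

So $T_k$ has the effect of replacing $Q_\alpha$ by $G_kQ_\alpha G_k=\pm Q_\alpha$, which is the first claim.

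If $\alpha\neq\beta$, then $Q_\alpha Q_\beta$ has a factor $X$, $Y$ or $Z$ on some qubit $i$. That factor anticommutes with at least one of $\sigma_{\nu_i}$ and $\sigma_{\mu_i}$. Therefore $G_i$ or $G_{n+i}$ anticommutes with exactly one of $Q_\alpha$ and $Q_\beta$. ∎

*Proof of Theorem 1.*

**(A) Splitting of the variances.** Let $\alpha\ne\beta$, and choose $T_k$ as in Lemma 1. Since $T_k$ preserves the distribution,

$$
\operatorname{Cov}[\mathcal L_\alpha,\mathcal L_\beta]=\operatorname{Cov}[\mathcal L_\alpha\circ T_k,\ \mathcal L_\beta\circ T_k]=-\operatorname{Cov}[\mathcal L_\alpha,\mathcal L_\beta],
$$

so the covariance is zero. By the chain rule, $\partial_j$ reverses parity under $T_k$ if $T_k$ negates $\theta_j$, and preserves it otherwise. In both cases $\partial_j\mathcal L_\alpha$ and $\partial_j\mathcal L_\beta$ still have opposite parity, so they too are uncorrelated. This proves (3).

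From now on, fix $\alpha\neq0$. Lemma 1 with $\beta=0$ shows that some $G_k$ anticommutes with $Q_\alpha$. Then $\mathcal L_\alpha$ is odd under $T_k$, so it has mean zero and $\operatorname{Var}[\mathcal L_\alpha]=\mathbb E[\mathcal L_\alpha^2]$.

**(B) The largest gradient variance.** For any $k$, equation (2) and linearity give

$$
\mathcal L_\alpha=a+b\cos\theta_k+c\sin\theta_k, \tag{8}
$$

where $a,b,c$ depend only on the other angles. The derivative $\partial_k\mathcal L_\alpha=c\cos\theta_k-b\sin\theta_k$ has mean zero, and

$$
\operatorname{Var}[\mathcal L_\alpha]=\mathbb E[a^2]+\tfrac12\mathbb E[b^2+c^2]=\mathbb E[a^2]+\operatorname{Var}[\partial_k\mathcal L_\alpha].
$$

So $\operatorname{Var}[\partial_k\mathcal L_\alpha]\le\operatorname{Var}[\mathcal L_\alpha]$, with equality if $a=0$.

Now let $k$ be the largest index for which $G_k$ anticommutes with $Q_\alpha$. All later gates commute with $Q_\alpha$, so $\mathcal L_\alpha$ does not depend on their angles. Lemma 1 then says that adding $\pi$ to $\theta_k$ alone negates $\mathcal L_\alpha$, which forces $a=0$. This proves the first equality in (4).

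**(C) The discrete average.** By (8), $\mathcal L_\alpha^2$ is a trigonometric polynomial of degree at most $2$ in each angle. The functions $e^{\pm it}$ and $e^{\pm2it}$ average to zero over the four multiples of $\pi/2$, just as they do over the circle. Hence $\mathbb E[\mathcal L_\alpha^2]$ equals the average of $\mathcal L_\alpha^2$ over the grid $\{0,\pi/2,\pi,3\pi/2\}^m$.

Start at a grid point $\theta$. For $k=1,\dots,m$ in turn, apply $T_k$ if the current $k$-th angle is $\pi$ or $3\pi/2$ modulo $2\pi$. Since $T_k$ leaves earlier angles alone, we end in $\{0,\pi/2\}^m$. Since $-t\equiv t \pmod\pi$ for multiples $t$ of $\pi/2$, no angle has changed modulo $\pi$, so the endpoint is $\theta\bmod\pi$. Every $T_k$ preserves $\mathcal L_\alpha^2$, and therefore

$$
\mathcal L_\alpha^2(\theta)=\mathcal L_\alpha^2(\theta\bmod\pi).
$$

If $\theta$ is uniform on the grid, then $\theta\bmod\pi$ is uniform on $\{0,\pi/2\}^m$. This proves the second equality in (4).

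**(D) The bounds.** Let $\theta$ be uniform on $\{0,\pi/2\}^m$, and write

$$
A^\dagger P_\alpha A=\pm P_\gamma,\qquad U^\dagger P_\alpha U=\pm\, C^\dagger B^\dagger P_\gamma BC=\pm P_\lambda .
$$

By (4), $\operatorname{Var}[\mathcal L_\alpha]=\mathbb E_{\mathcal D}[\operatorname{Tr}(P_\lambda\rho)^2]$.

Condition on the angles in $A$, which fixes $\gamma$. Each $\lambda_i$ then depends only on the pair $(\theta_{n+i},\theta_i)$, so the $\lambda_i$ are independent. If $\gamma_i=0$, then $\lambda_i=0$. Otherwise, a quarter turn in $B$ exchanges $\nu_i$ and $\eta_i$, after which a quarter turn in $C$ exchanges $\mu_i$ and $\eta_i$. The four equally likely cases give these values of $\lambda_i$:

| $(\theta_{n+i},\theta_i)$ | $(0,0)$ | $(0,\pi/2)$ | $(\pi/2,0)$ | $(\pi/2,\pi/2)$ |
|---|---|---|---|---|
| $\gamma_i=\mu_i$ | $\mu_i$ | $\eta_i$ | $\mu_i$ | $\eta_i$ |
| $\gamma_i=\nu_i$ | $\nu_i$ | $\nu_i$ | $\eta_i$ | $\mu_i$ |
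| $\gamma_i=\eta_i$ | $\eta_i$ | $\mu_i$ | $\nu_i$ | $\nu_i$ |

No entry is $0$, so $\Delta_\alpha^\theta=|\lambda|=|\gamma|$. Each row contains exactly the elements of $\Lambda_i$, each once or twice. Thus $\lambda$ ranges over $\Lambda(\gamma)$, and takes each value with probability between $(1/4)^{|\gamma|}$ and $(1/2)^{|\gamma|}$. Multiplying these probabilities by $\operatorname{Tr}(P_\lambda\rho)^2$ and summing gives

$$
\Omega_\alpha^\theta\,(1/4)^{\Delta_\alpha^\theta}\ \le\ \mathbb E_{\mathcal D}\big[\operatorname{Tr}(P_\lambda\rho)^2\ \big|\ \theta_{2n+1},\dots,\theta_m\big]\ \le\ \Omega_\alpha^\theta\,(1/2)^{\Delta_\alpha^\theta}.
$$

Averaging over the angles in $A$ proves (5).

For a product state, put $r_{i,l}=\operatorname{Tr}(\sigma_l\rho_i)$, so that $\Omega_\alpha^\theta=\prod_i\sum_{l\in\Lambda_i}r_{i,l}^2$. The $i$-th factor is one of the three numbers

$$
r_{i,\mu_i}^2+r_{i,\eta_i}^2\ \le\ r_{i,\nu_i}^2+r_{i,\mu_i}^2+r_{i,\eta_i}^2\ \le\ 1,
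$$

where the last inequality holds because a Bloch vector has length at most $1$. Hence $\Omega(\rho)\le\Omega_\alpha^\theta\le1$, and (6) follows from (5).

**(E) Tightness.** Take $\rho=|0\rangle\langle0|^{\otimes n}$ and $A=I$, with $R_Y$ in the first layer and $R_Z$ in the second. Then $\Omega(\rho)=1$, and so $\Omega_\alpha^\theta=1$. Also $\Delta_\alpha^\theta=|\alpha|$. By (7) and the independence of the angles, a string of $w\geq1$ letters $Z$ has variance $(1/2)^w$, and a string of $w$ letters $X$ has variance $(1/4)^w$. The first attains the upper bounds in (5) and (6), and the second attains the lower bounds. ∎

*Proof of Corollary 1.* Part (A) requires only that the distribution modulo $2\pi$ be invariant under $T_1,\dots,T_{2n}$. Each of these maps shifts one uniform angle and negates some symmetrically distributed angles. Since the angles are independent, it preserves their joint distribution. ∎
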